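# Universal Rates for Computable Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Karbasi, Moran and Velegkas proved that the optimal universal rate of realizable active learning is arbitrarily fast, exponential, $o(1/n)$, or arbitrarily slow. We determine what remains of this theorem when the learner must be a Turing machine. As in their model, learners fix the size of their unlabeled sample in advance.

We construct a class of VC dimension one, with a decidable consistency problem, that is learnable at arbitrarily fast rates but on which computable learners require rates arbitrarily close to $1/n$. Without the VC bound, they can require arbitrarily slow rates. Every decidable class attains its optimal regime with some hyperarithmetic oracle, but no single such oracle serves all decidable classes.

The four rates themselves survive, with "arbitrarily fast" meaning every computable rate. We characterize the four cases for computable learners over a countable domain, and show that all ten possible pairs of an unrestricted and a computable regime occur. The main tool is a black-box reduction that amplifies rates. For example, it turns any active learner with a fixed universal rate $R(n)=o(1/n)$ into one with an exponential rate, without access to the class.

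## 1 Introduction

An active learner receives many unlabeled examples and may ask for the labels of $n$ of them. In the universal framework of Bousquet et al. (2021), it is judged by how quickly its error decays with $n$ under each fixed distribution. Hanneke et al. (2024) showed that only four optimal behaviors are possible. Infinite Littlestone, star and VCL trees determine which one a class exhibits.

Their learners are built from winning strategies in infinite games. These strategies are measurable, but nothing guarantees that they can be computed. One would like to strengthen the upper bounds to actual algorithms, at least when consistency with the class can be tested. For the minimax rates of Hanneke and Yang (2015), such a test suffices to obtain exponential convergence whenever it is possible.

We show that all three universal upper bounds fail for computable learners, and that the optimal rate can drop to any of the slower ones. It cannot stop in between. No class has an optimal computable rate of $n^{-2}$ or $e^{-\sqrt n}$.

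### 1.1 Related Work

**Active Learning.** Balcan et al. (2010) studied distribution-dependent label complexity through countable decompositions of a class. Hanneke (2012) obtained $o(1/n)$ rates for VC classes using shattered sets, and Hanneke and Yang (2015) introduced the star number. Our algorithms borrow from all three, and from the halving procedure of Hegedüs (1995).

**Universal Rates.** Bousquet et al. (2021) classified passive rates. Hanneke et al. (2022) treated arbitrary binary queries, and Hanneke et al. (2024) treated label queries. From the last two papers we take majority classes and the device of trying every labeling of an unlabeled batch. These works do not require learners to be computable.

**Computable Learning.** Computable PAC learning was studied by Agarwal et al. (2020). Its improper version is characterized by computable witnesses of finite VC dimension (Sterkenburg, 2022; Delle Rose et al., 2023). Similar objects appear in the theory of bounded queries (Beigel et al., 1993, 1995).

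The closest earlier work is that of Kalociński and Steifer (2025). They use a computable tree with countably many paths, one of them noncomputable, to separate universal online learning from its computable version. Our examples also start from trees with countably many paths. Noncomputability of the target is not enough for our main lower bounds, since computable active learners can learn noncomputable targets exponentially fast (Proposition 3.2).

### 1.2 Formal Setting

**Learning Model.** The domain $\mathcal X$ is a Polish space, and $\mathbb H$ is a nonempty set of universally measurable classifiers. A distribution $P$ on $\mathcal X\times\{0,1\}$ is *realizable* if $\inf_{h\in\mathbb H}\mathrm{er}_P(h)=0$.

With budget $n\ge1$, a learner $A$ sees the unlabeled parts of $u(n)$ i.i.d. examples, called the pool. It adaptively requests at most $n$ of their labels and outputs a classifier. The function $u$ is chosen beforehand and is otherwise unrestricted. The query and prediction maps are deterministic, universally measurable, and defined for all answer sequences.

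We write $e_A(n,P)$ for the expected error. It is the probability of an event depending on $u(n)+1$ examples. Hence, if $P\ge\theta Q$ as measures, then
$$e_A(n,P)\ge\theta^{u(n)+1}e_A(n,Q).\tag{1}$$

**Computability.** In statements about computability, $\mathcal X$ is $\mathbb N$ or a set computably identified with it. A learner is *computable* if $u$ and its two maps are total computable functions, uniformly in $n$. It is *$\mathcal O$-computable* if they may use the oracle $\mathcal O$. A class is *decidable* if an algorithm tells whether a given finite labeled sample is consistent with it. Computable rates and marginals take positive rational values.

Let $\overline{\mathbb H}$ be the closure of $\mathbb H$ in $\{0,1\}^{\mathbb N}$, and let $\mu_f$ have marginal $\mu$ and labels given by $f$. By compactness, the realizable distributions on $\mathbb N$ are exactly the $\mu_f$ with $f\in\overline{\mathbb H}$.

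**Learning Rates.** Put $\rho_1(n)=2^{-n}$, $\rho_2(n)=1/n$ and $\rho_3(n)=1$.

**Definition 1.1** (Regimes). *A learner $A$ beats $\rho_j$ on $\mathbb H$ if there is a single function $R=o(\rho_j)$ such that every realizable $P$ satisfies $e_A(n,P)\le R(n)$ for all sufficiently large $n$. The regime of $\mathbb H$ for a family of learners is the least $j$ such that some member beats $\rho_j$. It is $4$ if there is no such $j$.*

For $j\in\{2,3\}$, the usual guarantee $e_A(n,P)\le C_PR(c_Pn)$ with $R=o(\rho_j)$ implies that $A$ beats $\rho_j$. Indeed, $\rho_j(n)\sup_{m\ge\sqrt n}\sqrt{R(m)/\rho_j(m)}$ eventually absorbs both constants.

**Combinatorial Measures.** An *infinite Littlestone tree* is a complete infinite binary tree of points in which every finite branch is realized by a concept. On $\mathbb N$, its infinite branches give distinct members of $\overline{\mathbb H}$. So a class with countable closure has no such tree.

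Our characterization uses local constraints. A *ball* in $\{0,1\}^k$ consists of a vector and its $k$ Hamming neighbors.

**Definition 1.2** (Rules). *A rule of arity $k\ge1$ assigns a set $g(x)\subseteq\{0,1\}^k$ to each $x\in\mathcal X^k$. It has*

- *type 1 if every $g(x)$ has at most $k$ elements;*
- *type 2 if no $g(x)$ contains a ball;*
- *type 3 if no $g(x)$ is the whole cube.*

*A labeled tuple $(x,y)$ violates $g$ if $y\notin g(x)$. A labeled sequence obeys $g$ if no ordered choice of $k$ of its entries violates $g$. A function $f$ obeys $g$ if no tuple labeled by $f$ violates $g$. The rule is valid for $P$ if a sample from $P^k$ almost surely does not violate it.*

Each type implies the next. We will also use the following observation:
$$\text{at most }2^k\text{ labelings of any tuple obey a type 1 rule of arity }k.\tag{2}$$
Otherwise the tuple has more than $k$ entries. Any $k+1$ of the labelings then remain distinct on some $k$ coordinates, which contradicts the type.

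### 1.3 Main Results

Our first theorem concerns classes without an infinite Littlestone tree, which unrestricted learners learn at arbitrarily fast rates.

**Theorem 1.3** (Lower bound). *Let $R$ be a computable rate tending to zero. There are a decidable class $\mathbb H$ of computable concepts, with no infinite Littlestone tree, and a computable marginal $\mu$ with the following property. For every computable learner $A$, some $f\in\mathbb H$ satisfies*
$$e_A(n,\mu_f)\ge R(n)\quad\text{for infinitely many }n.$$
*If $R(n)=o(1/n)$, the class can be taken to have VC dimension one.*

The marginal is fixed before the learner, so knowing it does not help.

The next theorem identifies how much noncomputable information is needed. The *hyperarithmetic* sets are those computable from an iterate of the Turing jump along a computable ordinal.

**Theorem 1.4** (Oracles).

*(a) Let $\mathcal O$ be hyperarithmetic and let $R\to0$ be computable. There are a decidable class with no infinite Littlestone tree and one realizable distribution, with computable marginal, on which every $\mathcal O$-computable learner has expected error at least $R(n)$ infinitely often. If $R(n)=o(1/n)$, the class can have VC dimension one.*

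*(b) Every decidable class has a hyperarithmetic oracle $\mathcal O$ for which its $\mathcal O$-computable regime equals its unrestricted regime.*

Although a class can move to a slower regime, it cannot land between two regimes.

**Theorem 1.5** (Amplification). *For each $j\in\{1,2,3\}$ there is an algorithm that, given oracle access to a learner $A$ and an integer function $U(n)\ge2^n$, implements a learner $B$. It handles domain points only by passing them to $A$. On any Polish domain, if $A$ beats $\rho_j$ on $\mathbb H$, then every realizable $P$ satisfies*
$$e_B(n,P)=\begin{cases}O(1/U(n))&j=1,\\ O(e^{-cn})&j=2,\\ o(1/n)&j=3.\end{cases}$$
*The constants, including $c>0$, may depend on $P$.*

We make no claim that this reduction is efficient in $n$.

**Theorem 1.6** (Characterization). *Let $\mathbb H\subseteq\{0,1\}^{\mathbb N}$. For computable learners, the following hold.*

- *In regime 1, every computable rate is achievable.*
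- *In regime 2, the optimal rate is $e^{-n}$.*
- *In regime 3, error $o(1/n)$ is achievable, but rates arbitrarily close to $1/n$ are required.*
- *In regime 4, arbitrarily slow rates are required.*

*For $j\le3$, the regime is at most $j$ if and only if there is a uniformly computable sequence of type $j$ rules such that every $f\in\overline{\mathbb H}$ obeys one of them. These statements also hold for $\mathcal O$-computable learners and rules, and for unrestricted learners and rules.*

We call such a sequence a *type $j$ cover*.

### 1.4 Examples

The computable regime is at least the unrestricted one, and there is no other constraint.

**Theorem 1.7.** *For all $1\le i\le j\le4$, some decidable class has unrestricted regime $i$ and computable regime $j$. For $(i,j)=(2,3)$, it can have VC dimension one.*

The basic examples are thresholds on a convergent sequence for $(1,2)$, and two classes of paths through a tree for $(1,3)$ and $(1,4)$.

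### 1.5 Comparison to Supervised and General Interactive Learning

The $(2,3)$ example shows that the obstruction can be specific to label queries. It contains the thresholds on $\mathbb Q$, so it has an infinite Littlestone tree. Its optimal passive rate is therefore $1/n$ (Bousquet et al., 2021), and its optimal rate with arbitrary binary queries is $e^{-n}$ (Hanneke et al., 2022).

Both of these rates are attained computably. The predictor of Lemma 2.6, applied to the labelings realized by the class, gives the first. Preceding it with binary search among the at most $m+1$ labelings of $m$ points gives the second. With label queries the optimal rate is also $e^{-n}$, yet no computable learner attains even $1/(n\log n)$.

### 1.6 Technical Challenges

For the lower bounds, diagonalization has to coexist with decidability. Finding a hard labeling for a machine may take forever, so the class must admit every candidate labeling in the meantime. Letting all candidates continue would create an infinite Littlestone tree. We allow a path to continue only if its next entry certifies the computation that selected it.

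For the upper bounds, the game strategies of the class are unavailable. We extract constraints from the given learner instead, by simulating it on finitely supported distributions.

## 2 From Learners to Rules

### 2.1 Extracting Rules

Fix a learner $A$ and a type $j$. Let $Q$ be uniform on a finite list of labeled points, with repetitions allowed. Let $\delta\in\{1/2,1/3,\dots\}$ and $n\ge1$. For $j=1,2,3$ respectively, set
$$(k,r)=(2^{n+1},0),\qquad(4n,0),\qquad(16n,4n).$$
For $x\in\mathcal X^k$ and $y\in\{0,1\}^k$, put
$$Q_{x,y}=(1-\delta)Q+\delta\,\mathrm{Unif}\big((x_1,y_1),\dots,(x_k,y_k)\big).$$
Run $A$ on $Q_{x,y}$ with budget $n$, and let $\hat y$ be its predictions on $x$. Define
$$g_{Q,\delta,n}(x)=\{y:\Pr[\hat y\text{ and }y\text{ differ in at most }r\text{ places}]\ge3/4\}.$$
The probability is a finite sum of rationals, so finitely many calls to $A$ evaluate this rule.

**Lemma 2.1.** *The rule $g_{Q,\delta,n}$ has type $j$. If $(x,y)$ violates it, then $e_A(n,Q_{x,y})\ge\delta\rho_j(n)/16$.*

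*Proof.* Generate each pool element by choosing a position in the list for $Q$ or an index $i\le k$. The law of these choices does not depend on $y$. Given the choices, $A$ is a decision tree of depth at most $n$ on the bits of $y$, so it has at most $2^n$ outputs.

For $j=1$, summing success probabilities over $y$ gives $|g(x)|\le\frac43 2^n\le k$.

For $j=3$, Hoeffding's inequality shows that at most $2^ke^{-k/8}$ vectors lie within distance $k/4$ of a given output. Thus $|g(x)|\le\frac43 2^ne^{-2n}2^k<2^k$.

For $j=2$, let $y\in g(x)$. Under $y$, some bit $i$ is read with probability at most $n/k=1/4$. With probability at least $1/2$, the learner outputs $y$ without reading that bit. It does the same when the bit is flipped, so the $i$-th neighbor of $y$ is not in $g(x)$.

Finally, a violation means that more than $r$ mistakes occur with probability above $1/4$. Each costs $\delta/k$, which gives the error bound in all three cases. ∎

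The next lemma is a statistical version of the locking argument of Blum and Blum (1975). Its choice of weights follows the star tree lower bound of Hanneke et al. (2024).

**Lemma 2.2.** *Suppose $A$ beats $\rho_j$ on $\mathbb H$. Let $\Lambda$ be a nonempty set of labeled points whose finite subsets are consistent with $\mathbb H$. Then some $g_{Q,\delta,n}$, with $Q$ supported on $\Lambda$, is violated by no tuple from $\Lambda$.*

*Proof.* Suppose not, and let $R$ be as in Definition 1.1. Let $Q_0$ be a point mass in $\Lambda$, and put $n_0=0$ and $\delta_1=1/2$.

At step $i$, choose $n_i>n_{i-1}$ with $R(n_i)<\delta_i\rho_j(n_i)/32$. Choose a tuple from $\Lambda$ that violates $g_{Q_{i-1},\delta_i,n_i}$, and let $Q_i$ be the corresponding mixture. Its weights are rational, so it is again uniform on a list. Set
$$\delta_{i+1}=\frac{\delta_i}{4(u(n_i)+1)}.$$

The $Q_i$ converge in total variation to a distribution $P$ on a countable subset of $\Lambda$. Finite consistency makes $P$ realizable. Also $P\ge(1-\sum_{l>i}\delta_l)Q_i$, and the sum is at most $1/(2(u(n_i)+1))$. By (1), Bernoulli's inequality and Lemma 2.1,
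$$e_A(n_i,P)\ge\tfrac12e_A(n_i,Q_i)\ge\delta_i\rho_j(n_i)/32>R(n_i)$$
for every $i$. This contradicts the choice of $R$. ∎

**Definition 2.3.** *A type $j$ generator assigns to each $z\in\mathcal X^t$ a list $G_t(z)$ of $J_t$ type $j$ rules, of arity at most $K_t$. The list length and the arities do not depend on $z$, and extending $z$ only adds rules. The generator is good for $P$ if, for i.i.d. unlabeled examples $Z_1,Z_2,\dots$, almost surely some $G_t(Z_1,\dots,Z_t)$ contains a valid rule.*

**Corollary 2.4.** *Let $G_t(z)$ list all $g_{Q,\delta,n}$ with $n\le t$, $1/\delta\le t+1$, and $Q$ uniform on a list of at most $t$ pairs $(z_i,b)$, $b\in\{0,1\}$. If $A$ beats $\rho_j$, this generator is good for every realizable $P$.*

*Proof.* Let $\Lambda$ consist of the $Z_i$ with their true labels. Any $h\in\mathbb H$ fits the first $m$ examples with probability at least $1-m\,\mathrm{er}_P(h)$, so $\Lambda$ is almost surely finitely consistent.

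Each generated rule is independent of all sufficiently late examples, and there are countably many rules. So almost surely every invalid one is violated by a tuple from $\Lambda$. The rule of Lemma 2.2 is eventually generated and is not violated, so it is valid. ∎

### 2.2 From Rules Back to Learners

Fix a type $j$ generator and an index $t$, and draw $U$ independent unlabeled batches of size $t$. For a tuple $x$, let $\mathcal M(x)$ be the set of labelings $y$ such that, for at least half of the batches $z$, the sequence $(x,y)$ obeys some rule in $G_t(z)$.

Membership is preserved under permuting and deleting entries. Call $\mathcal M$ *valid* if fresh labeled samples almost surely belong to it. The next three lemmas are proved in Appendix B.

**Lemma 2.5.** *There is a $D\ge1$, computable from $J_t$ and $K_t$, such that:*

- *every $\mathcal M(x)$ has VC dimension at most $D$;*
- *if $j\le2$ and $x$ has more than $D$ entries, then $\mathcal M(x)$ contains no ball;*
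- *if $j=1$, then $|\mathcal M(x)|\le D$.*

*If $G_t$ contains a valid rule with probability at least $3/4$, then $\mathcal M$ is valid with probability at least $1-e^{-U/8}$.*

**Lemma 2.6.** *There is a predictor $\Pi$, computable from $\mathcal M$, whose expected error after $m$ fresh labeled examples is at most $2D/m$ whenever $\mathcal M$ is valid.*

**Lemma 2.7.** *Given classifiers $h_1,\dots,h_s$, one can use at most $s-1$ queries and $(s-1)U$ fresh points to select one with expected error at most $\min_i2^i(\mathrm{er}_P(h_i)+1/U)$.*

**The learner $B$.** With budget $n$, put $U=U(n)$. For each $1\le t\le n/2$, run a component $B_t$ on fresh data with budget $N=\lfloor n2^{-t-1}\rfloor$. Then select among the outputs by Lemma 2.7. This uses at most $n$ queries.

Each component first builds $\mathcal M$, and continues as in Section 3.1, 4.1 or 5.1 according to the type. A procedure returns the zero classifier if its budget is too small or its set of candidate labelings becomes empty.

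If the generator is good for $P$, fix $t$ such that $G_t$ contains a valid rule with probability at least $3/4$. For $n\ge2t$,
$$e_B(n,P)\le2^t\big(\mathbb E\,\mathrm{er}_P(B_t)+1/U\big).\tag{3}$$
It remains to analyze this one component, for which $D$ is constant and $N=\Theta(n)$.

All sample sizes below are fixed before any data are seen. Every decision depends on finitely many rule evaluations and query answers, so $B$ inherits measurability and computability from the generator and $U$.

## 3 Arbitrarily Fast Rates

### 3.1 The Algorithm

**Proposition 3.1.** *A type 1 generator that is good for $P$ yields $e_B(n,P)=O(1/U(n))$.*

*Proof.* Draw a tuple $x$ of $U$ fresh points. While two members of $\mathcal M(x)$ agree with the answers so far, query a point on which they differ. This takes fewer than $D$ queries. If $\mathcal M$ is valid, the survivor is the true labeling. Applying $\Pi$ gives expected error at most $2D/U+e^{-U/8}$, and (3) completes the proof. ∎

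### 3.2 From Arbitrarily Fast to Exponential

The following example uses the classical true-stage construction (Dekker, 1954; Jockusch, 1968).

**Proposition 3.2.** *Some decidable class containing a noncomputable concept has unrestricted regime 1 and computable regime 2.*

*Proof.* Let $a(0),a(1),\dots$ be a computable enumeration of the halting set without repetitions. Put
$$\theta=\sum_i4^{-a(i)},\qquad x_s=4^{-a(s)}+\sum_{i\le s}4^{-a(i)}.$$
Let $\mathbb H$ consist of the functions $s\mapsto\mathbb 1[x_s>c]$ and $s\mapsto\mathbb 1[x_s\ge c]$ for $c\in[-\infty,\infty]$. This class is closed and decidable.

Since $x_s\to\theta$, the concepts with $c\ne\theta$ are eventually constant, so $\mathbb H$ is countable. The rules $x\mapsto\{f(x)\}$, for $f\in\mathbb H$, form a type 1 cover. The labelings of any three points form a chain, which contains no ball, so they give a computable type 2 rule. Theorem 1.6 gives both upper bounds.

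Let $f(s)=\mathbb 1[x_s>\theta]$. Then $f(s)=1$ exactly when $a(i)>a(s)$ for all $i>s$, which happens infinitely often. To decide whether $e$ is in the halting set, find such an $s$ with $a(s)>e$ and inspect $a(0),\dots,a(s)$. Thus $f$ is not computable.

If a computable learner beat $\rho_1$, Lemma 2.2 would give a computable type 1 rule obeyed by $f$. By (2), the binary strings obeying it form a decidable tree of bounded width. Every infinite path of such a tree is isolated and hence computable, a contradiction. ∎

## 4 Exponentially Fast Rates

### 4.1 The Algorithm

**Proposition 4.1.** *A type 2 generator that is good for $P$ yields $e_B(n,P)=O(e^{-cn})$ for some $c>0$.*

*Proof.* We use halving as in Hegedüs (1995) and Hanneke and Yang (2015). Let $b=\lfloor N/(D+1)^2\rfloor$ and draw a tuple $x$ of $m=2^b-1$ points. Start with $V=\mathcal M(x)$. Sauer's lemma gives $|V|\le2^{Db}$.

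Let $y$ be the coordinatewise majority of $V$. Choose an inclusion-minimal set $I$ of coordinates that distinguishes $y$ from every member of $V\setminus\{y\}$. For each $i\in I$, some member of $V$ differs from $y$, within $I$, exactly at $i$. Deleting one coordinate of $I$ turns these patterns into a ball, so $|I|\le D+1$.

Query $I$. If all answers agree with $y$, return $y$. Otherwise discard the members of $V$ that contradict the answers and repeat. Each repetition removes at least half of $V$.

If $\mathcal M$ is valid, this finds the true labeling within $(D+1)(Db+1)\le N$ queries, for $b\ge1$. Applying $\Pi$ gives expected error at most $2D/m+e^{-U/8}$. Since $b=\Theta(n)$ and $U\ge2^n$, the claim follows from (3). ∎

### 4.2 A Lower Bound in VC Dimension One

We now prove Theorems 1.3 and 1.4(a) for computable $R=o(1/n)$. Throughout this subsection, $\rho=\rho_2$ and $\pi(y)=\{y\}$.

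**Domain and marginal.** Let $\mathbb N^*$ be the set of finite sequences of natural numbers, and fix a computable bijection $\#:\mathbb N^*\to\{1,2,\dots\}$. Define
$$n(v)=\min\{n\ge\#v:R(n)\le2^{-\#v}\rho(n)/32\},\qquad k(v)=16n(v).$$
The *block at $v$* consists of the points $(v,i)$ with $0\le i<k(v)$. The domain is the union of the blocks, and $\mu(v,i)=2^{-\#v}/k(v)$.

**Concepts.** For a finite or infinite sequence $q$, set
$$h_q(v,i)=1\iff vy\text{ is a prefix of }q\text{ for some }y\text{ with }i\in\pi(y).$$
A *tree* is a nonempty prefix-closed subset of $\mathbb N^*$. For a tree $\mathcal S$, let $\mathbb H_{\mathcal S}$ be the closure of $\{h_{vy}:v\in\mathcal S,\ y\in\mathbb N\}$.

**Lemma 4.2.** *The class $\mathbb H_{\mathcal S}$ contains $h_q$ for every infinite path $q$ of $\mathcal S$, and its other members have finite support. It is decidable if $\mathcal S$ is. Its VC dimension is one.*

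*Proof.* Each such $h_q$ is the limit of its truncations. Conversely, let $f\in\mathbb H_{\mathcal S}$ have infinite support. The nodes whose blocks contain positive points form an infinite chain in $\mathcal S$, which determines a path $q$. Given a point $(v,i)$, choose a positive point at a node longer than $v$. Any generating concept that is positive there agrees with $h_q$ at $(v,i)$. Some generating concept agrees with $f$ on both points, so $f=h_q$.

A sample without positive points is consistent, since the zero function is in the class. Otherwise, let $v$ be a longest node carrying a positive sample point. The sample is consistent exactly when $v\in\mathcal S$ and some $h_{vy}$ with $y<2^{k(v)}$ fits it. Indeed, truncating a consistent concept after the block at $v$ preserves consistency.

Finally, $h_q(v,i)=1$ means that $vi$ is a prefix of $q$. Any two such conditions are nested or incompatible, so no pair of points is shattered. The class has more than one member, so its dimension is one. ∎

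**Lemma 4.3.** *For every learner $A$ and node $v$, there is a $y$ such that every infinite $q$ extending $vy$ satisfies*
$$e_A(n(v),\mu_{h_q})\ge R(n(v)).$$
*An algorithm with oracle access to $A$ can find such a $y$.*

*Proof.* Write $n=n(v)$ and $k=16n$, and consider the candidates $y<k$. Say that a pool *fails for $y$* if, with target $h_{vy}$, the learner queries no block at a node with prefix $vy$, and its output errs on the block at $v$.

Fix a pool and run the learner with target $h_v$. Each query concerns at most one candidate $y$, either by being $(v,y)$ or by lying at a node with prefix $vy$. For every other candidate, the run with target $h_{vy}$ is identical. The common output is correct on the block at $v$ for at most one of them. So the pool fails for all but $n+1\le k/8$ candidates.

By averaging, some candidate has failure probability above $1/2$. To find one, enumerate all pools and add up their rational probabilities until some candidate's total exceeds $1/2$.

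The concepts $h_q$ and $h_{vy}$ differ only at nodes with prefix $vy$. A failing pool therefore produces the same run for both, with error at least $2^{-\#v}\rho(n)/16$. The expected error is at least half of this, which is at least $R(n)$. ∎

**Certified paths.** Let $\mathcal T\subseteq\mathbb N^*$ be a decidable tree with countably many infinite paths. Fix an oracle machine which, given a sequence $p$ and an index $i$, attempts to compute a learner $A_i^p$. For $v$ of length $2i-1$, let $\Phi^p(v)$ run the search of Lemma 4.3 against $A_i^p$. A finite sequence $\sigma$ *settles* $v$ if $\Phi^\sigma(v)$ halts within $|\sigma|$ steps and reads no oracle entry beyond $\sigma$.

We record these computations in the path, as in the standard construction of $\Pi^0_1$ singletons. Let $\mathcal S$ consist of the prefixes of sequences
$$(\#\sigma_1,y_1,\dots,\#\sigma_m,y_m)$$
in which $\sigma_1$ is empty and the following hold for every $i<m$, where $v_i=(\#\sigma_1,y_1,\dots,\#\sigma_i)$:

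1. $\sigma_{i+1}\in\mathcal T$ properly extends $\sigma_i$.
2. $\sigma_{i+1}$ settles $v_i$, with output $y_i$.
3. No sequence strictly between $\sigma_i$ and $\sigma_{i+1}$ settles $v_i$.

These are finite checks, so $\mathcal S$ is decidable.

An infinite path $q$ of $\mathcal S$ determines the path $p=\bigcup_i\sigma_i$ of $\mathcal T$. In turn, $q$ is determined by $p$ and computable from it, because $\sigma_{i+1}$ is the shortest prefix of $p$ that is longer than $\sigma_i$ and settles $v_i$. By Lemma 4.2, $\mathbb H_{\mathcal S}$ is closed, countable and decidable. In particular, it has no infinite Littlestone tree.

Conversely, let $p$ be a path of $\mathcal T$ for which every $A_i^p$ is a learner. Then every search halts, so $p$ produces a path $q$ of $\mathcal S$ with
$$e_{A_i^p}(n(v_i),\mu_{h_q})\ge R(n(v_i))\quad\text{for all }i.\tag{4}$$
The nodes $v_i$ are distinct, so $n(v_i)\to\infty$.

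**Proof of Theorem 1.3 for $R=o(1/n)$.** Let $\mathcal T$ consist of the constant sequences. For $p=(e,e,\dots)$, let every $A_i^p$ be the $e$-th machine. All paths of $\mathcal S$ are then computable, and hence so are all concepts. Inequality (4) defeats each computable learner at infinitely many budgets. ∎

**Proof of Theorem 1.4(a) for $R=o(1/n)$.** We use a classical fact: every hyperarithmetic set is computable from the unique infinite path of some decidable tree in $\mathbb N^*$ (Jockusch and McLaughlin, 1969; Sacks, 1990, Chapter II).

Choose such a tree $\mathcal T$ for the double jump $\mathcal O''$. Its path $p$ computes $\mathcal O$ and decides which $\mathcal O$-programs are total learners. We may therefore let $A_1^p,A_2^p,\dots$ list every $\mathcal O$-computable learner infinitely often. By (4), a single target defeats them all. ∎

## 5 Sublinear Rates

### 5.1 The Algorithm

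We first infer many more labels than we request. The argument simplifies the shattering method of Hanneke (2012) by following a single shattered tuple, which avoids estimating probabilities.

**Lemma 5.1.** *Given a type 3 generator, a procedure with at most $2m$ queries assigns labels to $4^mm$ i.i.d. points. If the generator is good for $P$, then for every fixed $L$ the first $Lm$ labels are all correct with probability tending to one as $m\to\infty$.*

*Proof.* For the analysis, couple all values of $m$ using three independent i.i.d. sequences: the examples $(X_s,Y_s)$ to be labeled, and unlabeled sequences $Z$ and $W$. Let $\mu$ be their marginal.

Enumerate, by their indices, all pairs $(g,w)$ in which $g$ is generated from $Z$ and $w$ is a finite, possibly empty, block of consecutive terms of $W$. Say that $w$ is *shattered over* a labeled sequence $S$ if appending $w$ to $S$, with any labeling, gives a sequence that obeys $g$.

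*The procedure.* Pair number $i\le m$ processes the points in order, with an allowance of $\lfloor m2^{-i}\rfloor$ queries. A label $b$ is *admissible* for $X_s$ if $w$ is shattered over the previously labeled points together with $(X_s,b)$. If exactly one label is admissible, assign it. If both are and the allowance permits, query. Otherwise assign $0$.

Merge the $m$ resulting labelings two at a time. Query their first disagreement, if there is one, and keep the labeling that is right there. This preserves the longest correct prefix. The total is at most $2m$ queries, and only predetermined finite parts of $Z$ and $W$ are used.

*A good pair.* Almost surely some generated rule $g$ is valid, and every true prefix $S_s=((X_1,Y_1),\dots,(X_s,Y_s))$ obeys it. Let $\Sigma_k\subseteq\mathcal X^k$ be the set of tuples shattered over every $S_s$. The empty tuple belongs to $\Sigma_0$, while $\Sigma_k$ is empty once $k$ reaches the arity of $g$.

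Take the largest $k$ with $\mu^k(\Sigma_k)>0$. By Fubini's theorem, almost every $w\in\Sigma_k$ satisfies
$$\mu\{x:(w,x)\in\Sigma_{k+1}\}=0.\tag{5}$$
Since $W$ is independent of the other sequences, it almost surely contains such a block $w$.

*Its query count.* Consider the run of $(g,w)$ with unlimited allowance. The true label is always admissible, so this run never errs. It queries $X_s$ only if $(w,X_s)$ is shattered over $S_{s-1}$, and hence over $S_a$ for each $a<s$.

Apply the strong law of large numbers simultaneously to all enumerated pairs and all $a$. The upper limiting frequency of queries is then at most
$$\mu\{x:(w,x)\text{ is shattered over }S_a\}$$
for every $a$. By (5), this decreases to zero as $a\to\infty$.

Thus the pair almost surely needs $o(m)$ queries for the first $Lm$ points. Its index does not depend on $m$, so its allowance eventually suffices. ∎

**Proposition 5.2.** *A type 3 generator that is good for $P$ yields $e_B(n,P)=o(1/n)$.*

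*Proof.* Put $m=\lfloor N/4\rfloor$. Query $m$ fresh points and apply $\Pi$ to obtain $h_0$. Independently, run Lemma 5.1. For $1\le l\le m$, apply $\Pi$ to the first $4^lm$ points it labels, obtaining $h_l$. Select among $h_0,\dots,h_m$ by Lemma 2.7. At most $4m$ queries are used.

Fix $l\ge1$, and let $E$ be the event that the first $4^lm$ labels are correct. It is independent of $h_0$. Compare with $h_l$ on $E$ and with $h_0$ otherwise. With $\xi=e^{-U/8}+1/U$, this gives
$$\mathbb E\,\mathrm{er}_P(B_t)\le2^{l+1}\Big(\frac{2D}{4^lm}+\xi\Big)+2\Pr[E^c]\Big(\frac{2D}m+\xi\Big).$$
Hence $\limsup m\,\mathbb E\,\mathrm{er}_P(B_t)\le4D2^{-l}$. Let $l\to\infty$ and apply (3). ∎

Corollary 2.4 and Propositions 3.1, 4.1 and 5.2 prove Theorem 1.5.

### 5.2 An Arbitrarily Slow Lower Bound

For general computable $R\to0$, repeat Section 4.2 with $\rho=\rho_3$, and let $\pi(y)$ be the set of positions of the ones in the binary expansion of $y$. Lemma 4.2 holds with the same proof, apart from its VC bound.

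In Lemma 4.3, use the candidates $y<2^k$, and require a failing output to err on more than $k/4$ points of the block. A fixed pool has at most $2^n$ query transcripts. Each transcript queries at nodes with prefix $vy$ for at most $n$ candidates. Its output is within distance $k/4$ of at most $2^ke^{-k/8}$ candidates. So the fraction of candidates for which the pool does not fail is at most
$$n2^{n-k}+2^ne^{-k/8}=n2^{-15n}+(2/e^2)^n<1/3.$$
A failure costs at least $2^{-\#v}/4$, so Lemma 4.3 again holds. The construction of certified paths is unchanged. This completes the proofs of Theorems 1.3 and 1.4(a). ∎

## 6 Conclusion

Computable active learning has four optimal universal rates, but Littlestone, star and VCL trees do not determine which one applies. The gap already occurs in VC dimension one. We leave open whether the amplification can be made efficient. We also do not know whether the tetrachotomy holds on undecidable classes for learners that need only halt on realizable data.

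## A Omitted Details from Section 1

### A.1 Proof of Theorem 1.6

Each family of learners in the statement is closed under the reduction of Theorem 1.5 with computable $U$. This gives the upper bounds. In regime 1, take $U(n)=\max\{2^n,\lceil1/R(n)\rceil\}$ for the desired rate $R$.

In regime $j+1$, no learner in the family beats $\rho_j$. So for each learner and each $R=o(\rho_j)$, some realizable distribution has error above $R(n)$ infinitely often. These are the lower bounds. In regime 2, take $R(n)=3^{-n}$.

If the regime is at most $j$, some learner beats $\rho_j$. Enumerate all its rules $g_{Q,\delta,n}$. Lemma 2.2, applied to the graph of each $f\in\overline{\mathbb H}$, shows that they form a cover.

Conversely, a cover $g_1,g_2,\dots$ defines the generator $G_t=(g_1,\dots,g_t)$, which is good for every realizable distribution. With $U(n)=4^n$, Proposition 3.1, 4.1 or 5.2 gives a learner that beats $\rho_j$. ∎

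### A.2 Proof of Theorem 1.4(b)

We use the following standard fact (Blass, 1972; Moschovakis, 2009). Consider a game with integer moves and decidable rules, in which one player wins exactly by reaching a decidable set of finite positions. If that player has a winning strategy, then it has a hyperarithmetic one.

There is nothing to prove in unrestricted regime 4. In regime $j\le3$, consider a game with rounds of four moves:

1. The learner announces $k\ge1$.
2. The adversary chooses $x\in\mathbb N^k$.
3. The learner chooses $E\subseteq\{0,1\}^k$ satisfying the type $j$ restriction.
4. The adversary labels $x$ by some $y\notin E$.

The learner wins when the accumulated sample becomes inconsistent with $\mathbb H$. This condition is decidable.

Theorem 1.6 provides a cover $g_1,g_2,\dots$, possibly noncomputable. Playing $g_i$ in round $i$ wins, since otherwise compactness would give a member of $\overline{\mathbb H}$ that obeys no $g_i$. So the learner has a hyperarithmetic winning strategy $\mathcal O$.

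After any finite number of complete rounds played according to $\mathcal O$, its next arity and its responses $x\mapsto E$ define a type $j$ rule. These rules form a uniformly $\mathcal O$-computable sequence. If some $f\in\overline{\mathbb H}$ obeyed none of them, the adversary could play tuples labeled by $f$ forever without losing. They therefore form a cover, and the $\mathcal O$-computable regime is $j$. ∎

### A.3 Proof of Theorem 1.7

*Pairs $(1,j)$.* The class containing only the zero function gives $(1,1)$, and Proposition 3.2 gives $(1,2)$.

The classes constructed for Theorem 1.3 are closed and countable, so they have type 1 covers and unrestricted regime 1. The choice $R(n)=n^{-2}$ excludes computable exponential rates. That class is decidable and has VC dimension one, so its labelings of pairs form a computable type 3 rule. This gives $(1,3)$. The choice $R(n)=1/\lceil\sqrt n\rceil$ excludes computable $o(1/n)$ rates and gives $(1,4)$.

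*Pairs $(i,i)$.* Thresholds on $\mathbb Q$ obey a computable type 2 rule. Their closure is uncountable, so by (2) they have no type 1 cover. This gives $(2,2)$.

For $(3,3)$ and $(4,4)$, use the two preceding constructions with $\mathcal S=\mathbb N^*$. Iterating Lemma 4.3 now defeats every learner, computable or not. The first class still obeys a computable type 3 rule.

*Other pairs.* Place two classes on disjoint copies of $\mathbb N$, extend their concepts by zero, and take the union. This preserves decidability and the property of having VC dimension at most one. We claim that each regime of the union is the larger of the corresponding regimes of the parts.

A learner for the union restricts to a learner for each part, which gives one inequality. For the other, extend each rule in a cover of one part as follows. Replace points of the other copy by a fixed point, evaluate the rule, and set the replaced coordinates to zero in all resulting vectors. This does not increase the size of a set, and a set with a constant coordinate contains no ball. The type is therefore preserved, and the extended rules cover the union.

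Combining $(i,i)$ with $(1,j)$ gives $(i,j)$. ∎

## B Omitted Details from Section 2

### B.1 Proof of Lemma 2.5

Write $J=J_t$ and $K=K_t$, and let $x$ have $s$ entries. For any $F\subseteq\mathcal M(x)$, averaging over batches and then over rules gives a single rule obeyed by at least $|F|/(2J)$ members of $F$.

If $\mathcal M(x)$ is the whole cube, Sauer's lemma applied to the labelings obeying that rule gives $2^s\le2J(s+1)^K$. This bounds $s$. Since membership is preserved under deletion, it bounds the VC dimension.

Suppose $j\le2$, $s>2JK$, and $\mathcal M(x)$ contains a ball. Let $F$ consist of the $s$ neighbors of its center. Some rule of arity $k$ is obeyed by at least $k+1$ of them. Restrict these $k+1$ vectors to $k$ of their flipped coordinates. They form a ball, contradicting the type.

If $j=1$, then (2) gives $|\mathcal M(x)|\le2J2^K$. Let $D$ be the largest of these three bounds.

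Finally, $\mathcal M$ is valid whenever at least half of the batches generate a valid rule. By Hoeffding's inequality, this fails with probability at most $e^{-U/8}$. ∎

### B.2 Proof of Lemma 2.6

For a subset of the cube with VC dimension at most $D$, every induced subgraph of its Hamming graph has average degree at most $2D$ (Haussler et al., 1994).

Given training points $x_1,\dots,x_m$ and a test point $x$, form the Hamming graph of $\mathcal M(x_1,\dots,x_m,x)$. In rounds $1,2,\dots$, simultaneously remove all vertices of current degree at most $2D$. This exhausts the graph and does not depend on the order of the points.

Of the two completions of the training labels, predict according to the one removed later. A completion outside the graph counts as removed in round zero, and ties go to label $0$.

Suppose the true labeling of all $m+1$ points is a vertex. A mistake when point $i$ is held out requires its $i$-th neighbor to be present when that vertex is removed. There are at most $2D$ such indices. By exchangeability, the expected error is at most $2D/(m+1)$. ∎

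### B.3 Proof of Lemma 2.7

We use a one-query version of the comparisons in Balcan et al. (2010). To compare $h$ and $h'$, inspect $U$ fresh points, query the first disagreement, and keep the classifier that is right. If there is no disagreement, keep $h$.

Let $a$, $b$ and $c$ be the probabilities that only $h$ errs, only $h'$ errs, and both err. The winner has expected error at most
$$c+\frac{2ab}{a+b}+(a+b)(1-a-b)^U\le2\min\{\mathrm{er}_P(h),\mathrm{er}_P(h')\}+\frac1U,$$
where the fraction is zero if $a+b=0$. Thus the expected value of $\mathrm{er}_P+1/U$ for the winner is at most twice its value for either contestant.

Start with $h_s$ and compare the current winner with $h_{s-1},\dots,h_1$ in turn. At most $i$ comparisons take place from the entry of $h_i$ onward, which gives the bound. ∎
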